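# A Square-Root Threshold for Hamiltonian Monte Carlo in Bayesian Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel smoothing of the check loss has been proposed as a way to bring Hamiltonian Monte Carlo (HMC) to Bayesian quantile regression. We quantify what it saves. The setting has $n$ observations, $d$ isotropic sub-Gaussian covariates, a regular error density, a flat prior and a fixed scale, with $d$ and $n/d$ both growing faster than every power of $\log n$. All costs are gradient evaluations from a warm start, up to logarithmic factors. Without smoothing, Metropolized leapfrog HMC mixes at cost $d^{1/4}+d^{3/4}n^{-1/4}$. The second term is also a lower bound for every deterministic step size, provided the integration time is below a fixed constant. For $d\le n^{3/5}$, it holds for trajectories of any length and for all reversible, volume-preserving, gradient-driven integrators tuned independently of the responses. Smoothing with a compactly supported Lipschitz kernel at bandwidth $(d/n)^{2/3}$ gives cost $d^{1/4}$ throughout, and moves the posterior by a vanishing fraction of its spread in Wasserstein distance. Short-trajectory HMC therefore needs smoothing to attain the Gaussian rate $d^{1/4}$ exactly when $d$ exceeds $\sqrt n$ by more than logarithmic factors.

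## 1 Introduction

Quantile regression (Koenker & Bassett, 1978) is a standard tool for studying tail risk and heterogeneous effects. Its Bayesian version usually rests on the asymmetric Laplace distribution (ALD) of Yu and Moyeed (2001), whose log-likelihood is piecewise linear in the coefficients. Liu, Li, and Pang (2025) replace the check loss by its convolution with a kernel (Fernandes et al., 2021; He et al., 2023) and call the result Bayesian smoothed quantile regression (BSQR). They argue that scalable HMC requires this smoothing. Their evidence is numerical, and the matter is not obvious: the leapfrog integrator remains valid with a subgradient, and a sum of many small kinks may behave like a smooth function.

Existing theory does not decide the question. Belloni and Chernozhukov (2009) bound the mixing time of random-walk Metropolis on non-smooth posteriors by order $d^2$. Tang and Yang (2024) obtain $d^{1/3}$ for the Metropolis-adjusted Langevin algorithm (MALA), with quantile regression as an example. Both use a Gaussian approximation that restricts $d$ to a small power of $n$. Liu and Tong (2026) avoid this approximation, but their relaxation-time bounds are at least linear in $d$.

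For HMC, the rate $d^{1/4}$ is known for smooth product measures (Beskos et al., 2013), Gaussians (Apers et al., 2024), and potentials whose Hessian is Lipschitz in Frobenius norm (Chen et al., 2023). We call it the *Gaussian rate*. Dinh et al. (2024) show that each kink crossed causes a first-order energy error, and derive the step size $d^{-1/2}$ for piecewise affine product targets. We know of no earlier dimension-explicit mixing bound for HMC on the ALD posterior.

We prove three results, for a flat prior, a fixed scale and a warm start, under Assumption 1 below and up to logarithmic factors.

1. Unsmoothed HMC mixes in $d^{1/4}+d^{3/4}n^{-1/4}$ gradient evaluations. This improves on the MALA rate $d^{1/3}$ for $d\ll n^{3/5}$, and the bound holds for $d$ almost as large as $n$.
2. The term $d^{3/4}n^{-1/4}$ is necessary for leapfrog trajectories shorter than a fixed constant. When $d\le n^{3/5}$, it is necessary for a much wider class of integrators, with no limit on length. Tuning is assumed not to depend on the responses.
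3. Smoothing at bandwidth $(d/n)^{2/3}$ restores the Gaussian rate over the whole range of dimensions.

The main difficulty is that an unsmoothed trajectory depends discontinuously on the data and on its starting point. However, it sees the responses only through the signs of the residuals. Each response therefore remains random inside the interval that the trajectory has left unexplored. This gives a martingale structure for the upper bound and anti-concentration of the energy error for the lower bound.

Two parts of the argument build on earlier ideas. We propagate approximate stationarity along a trajectory as in Chen et al. (2023). To pass from energy conservation to mixing, we pair the velocity with an optimal transport map, following Lu (2026), Mitra et al. (2026) and Bou-Rabee (2026a), and convert entropy into conductance as in Bou-Rabee (2026b). Those works treat smooth potentials. Our Lemma 8 is a finite-step version that needs only convexity.

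Section 2 defines the posteriors and the sampler. Sections 3 and 4 give the upper and lower bounds without smoothing. Section 5 treats BSQR, and Section 6 concludes. The proofs are in Appendix A.

## 2 The sampling framework

### 2.1 The smoothed and unsmoothed posteriors

We observe i.i.d. pairs with $Y_i=x_i^\top\beta_0+\varepsilon_i$ and $x_i\in\mathbb R^d$. Fix a level $\tau\in(0,1)$ and a scale $\theta>0$. The check loss is $L_0(e)=e\Psi_0(e)$, where $\Psi_0(e)=\tau-\mathbb I(e<0)$. For a bandwidth $h>0$, set $K_h=h^{-1}K(\cdot/h)$, $L_h=L_0*K_h$ and $\Psi_h=L_h'$. Then $L_h''=K_h$.

We use the coordinates $z=\sqrt n(\beta-\beta_0)$ and write
$$
\ell=\log n,\qquad s=\sqrt{d/n},\qquad a_i=x_i/\sqrt n,\qquad e_i(z)=\varepsilon_i-a_i^\top z .
$$
Under a flat prior, the posterior is $\pi_h\propto e^{-U_h}$, with potential and (sub)gradient
$$
U_h(z)=\theta\sum_{i=1}^nL_h(e_i(z)),\qquad F_h(z)=-\theta\sum_{i=1}^n\Psi_h(e_i(z))\,a_i .
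$$
Thus $\pi_0$ is the ALD posterior, and $\pi_h$ for $h>0$ is the BSQR posterior. We drop the subscript when $h$ is understood.

### 2.2 Hamiltonian Monte Carlo

Let $\gamma=\mathcal N(0,I_d)$, $H(z,v)=U(z)+|v|^2/2$ and $\mu=\pi\otimes\gamma$. A leapfrog step of size $\eta$ is
$$
w_k=v_k-\tfrac\eta2F(z_k),\qquad z_{k+1}=z_k+\eta w_k,\qquad v_{k+1}=w_k-\tfrac\eta2F(z_{k+1}). \tag{1}
$$
From the position $z_0$, an HMC iteration draws $v_0\sim\gamma$ and an independent number of steps $q\ge1$. It accepts $z_q$ with probability $\min(1,e^{H_0-H_q})$, where $H_k=H(z_k,v_k)$. Each update in (1) is a measurable shear and so preserves volume. The chain is therefore reversible for $\pi$, even when $h=0$.

We write $\mathrm{HMC}(\eta,T)$ for the chain that holds with probability $1/2$ and otherwise makes one such iteration, with $q$ uniform on $\{1,\dots,m\}$ and $m=\lfloor T/\eta\rfloor$. An initial law is *$M$-warm* if its density with respect to $\pi$ is at most $M$.

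### 2.3 Regularity conditions

**Assumption 1 (Regularity conditions).** The following hold with constants independent of $n$.

- **(A1) Dimension:** $d/\ell^k\to\infty$ and $n/(d\ell^k)\to\infty$ for every $k$.
- **(A2) Covariates:** $\mathbb E[xx^\top]=I_d$, $\mathbb E\exp((u^\top x)^2/C_x)\le2$ for every unit vector $u$, and $\mathbb P(|x|<c_x\sqrt d)\le e^{-c_xd}$.
- **(A3) Errors:** Given $x$, the error has $\tau$-quantile zero and a density $f(\cdot\mid x)\le f_{\max}$. On $[-1,1]$, this density is at least $f_{\min}>0$ and is Lipschitz, uniformly in $x$.
- **(A4) Kernel:** $K$ is a symmetric Lipschitz density supported in $[-1,1]$, with $K(0)>0$.

Condition (A2) covers an intercept together with independent, standardized, uniformly sub-Gaussian covariates. Condition (A3) permits heteroscedastic and heavy-tailed errors, so the working likelihood may be misspecified. The triangular and Epanechnikov kernels satisfy (A4).

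A sequence is *negligible* if it is $O(n^{-k})$ for every $k$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

## 3 Mixing without smoothing

**Theorem 1 (Upper bound for the ALD posterior).** *Under Assumption 1, for every sufficiently large constant $C_0$ and all fixed $T,A>0$, there is a constant $C$ with the following property. Set*
$$
\Gamma=d^{1/4}+d^{3/4}n^{-1/4},\qquad \eta=\ell^{-C_0}/\Gamma .
$$
*With overwhelming probability over the data, $\mathrm{HMC}(\eta,T)$ started from any $n^A$-warm law is within total variation distance $n^{-A}$ of $\pi_0$ after $C\ell^3$ iterations. It uses $O(\ell^{C_0+3}\Gamma)$ gradient evaluations.*

The proof is in Appendices A.1–A.3.

**Remark 1 (Origin of the rate).** The second term has a simple heuristic explanation. Residuals move at speed about $s$, so about $ns$ of them change sign per unit time. Each change adds an energy error of size $\eta s$. If these errors were independent and centered, their total variance would be $\eta^2ns^3=\eta^2d^{3/2}n^{-1/2}$. They are not independent, since one residual may cross zero repeatedly and every crossing alters the later path. Lemma 7 handles this by sorting the crossings according to their speed.

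## 4 The cost of non-smoothness

Call a sampler *gradient-driven* if each iteration has the following form. It draws $q$ and $v_0$ as above. It computes $z_1,\dots,z_q$ and $v_q$ in turn, using only $q$, the design, $(z_0,v_0)$ and the values of $F$ at the points already computed. The map $(z_0,v_0)\mapsto(z_q,-v_q)$ is a volume-preserving involution, and $z_q$ is accepted with probability $\min(1,e^{H_0-H_q})$.

This class contains leapfrog HMC, subgradient MALA and palindromic splitting integrators of every order, with any mass matrix computed from the design. The law of $q$ is deterministic, and $N$ iterations have *cost* $N\,\mathbb Eq$.

**Theorem 2 (Lower bounds for the ALD posterior).** *Under Assumption 1, there are constants $T_0,C>0$ such that the following holds for every sequence of gradient-driven samplers targeting $\pi_0$. With probability tending to one, there is a $2$-warm initial law from which the cost of reaching total variation distance $1/4$ is at least*

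*(i) $\ell^{-C}d^{3/4}n^{-1/4}$, if the sampler is leapfrog HMC with a deterministic step size $\eta$ and $q\eta\le T_0$ almost surely;*

*(ii) $\ell^{-C}\min\{d^{3/4}n^{-1/4},(n/d)^{1/2}\}$, in general.*

*The same bounds hold for the lazy versions of these samplers.*

The proof is in Appendix A.4.

**Remark 2 (Optimality of the leapfrog integrator).** Theorem 1 allows $T=T_0$, so part (i) is attained up to logarithms whenever $d\ge\sqrt n$. For $\sqrt n\le d\le n^{3/5}$, part (ii) also matches Theorem 1. In that range, neither longer trajectories nor higher-order gradient-driven integrators gain more than logarithmic factors.

## 5 Mixing with smoothing and its statistical price

**Theorem 3 (Upper bound for BSQR).** *Suppose that Assumption 1 holds and that $h$ is deterministic with $(d/n)^{2/3}\le h\le\ell^{-3}$. Then Theorem 1 holds with $\pi_h$ in place of $\pi_0$ and with $\Gamma=d^{1/4}$.*

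The proof is in Appendices A.1–A.3. Smoothing changes the target, and the next result bounds the change in the quadratic Wasserstein distance $W_2$.

**Proposition 1 (Distance between the posteriors).** *Under the conditions of Theorem 3,*
$$
\frac{W_2^2(\pi_h,\pi_0)}{\operatorname{tr}\operatorname{Cov}(\pi_0)}=O_P\!\left(h+\frac{nh^4}{d}\right).
$$
*For $h=(d/n)^{2/3}$, this is $O_P((d/n)^{2/3})$.*

The proof is in Appendix A.5. Substituting a polynomial dimension in Theorems 1–3 gives the threshold.

**Corollary 1 (Square-root threshold).** *Let $d=\lfloor n^\kappa\rfloor$ with $0<\kappa<1$, and assume (A2)–(A4). Consider leapfrog HMC with deterministic tuning and integration time at most $T_0$. Measure cost from the worst $2$-warm start to total variation distance $1/4$, up to logarithmic factors and with probability tending to one.*

*(i) If $\kappa\le1/2$, cost $d^{1/4}$ is attainable without smoothing.*

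*(ii) If $\kappa>1/2$, the optimal cost without smoothing is $d^{3/4}n^{-1/4}$. Smoothing at bandwidth $(d/n)^{2/3}$ attains $d^{1/4}$, saving a factor $(d^2/n)^{1/4}$.*

**Remark 3 (Compatibility with undersmoothing).** Liu et al. (2025) impose $nh^4\to0$ to control smoothing bias. The bandwidth $(d/n)^{2/3}$ satisfies this condition when $d=o(n^{5/8})$. A polynomial saving is thus compatible with undersmoothing for $1/2<\kappa<5/8$.

## 6 Discussion

The kinks of the check loss do not rule out HMC. Up to $d\approx\sqrt n$, ordinary leapfrog HMC samples the ALD posterior at the Gaussian rate. Beyond that dimension the kinks determine the cost of the samplers in Corollary 1, and smoothing removes this extra cost. This gives a precise regime in which the computational motivation for BSQR is correct.

Several questions remain. We use $d^{1/4}$ as a benchmark and do not prove it to be a lower bound for these posteriors. We do not show that $(d/n)^{2/3}$ is the smallest sufficient bandwidth. For $d\gg n^{3/5}$, our bounds do not match for long trajectories. Theorem 2 does not cover the No-U-Turn sampler, tuning that depends on the responses, or methods that read residual magnitudes when forming a proposal, such as data augmentation. Cold starts and a random scale parameter also lie outside the analysis.

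## Appendix A: Proofs

Throughout, $n$ is large, and either $h=0$ or $s^{4/3}\le h\le\ell^{-3}$. Constants $c,C>0$ and negligible sequences $p$ may change from line to line. We write $X\prec Y$ if $|X|\le\ell^CY$ w.o.p., uniformly in any indices involved. Note that $ns^2=d$ and $\sqrt{ns^3}=\sqrt{ds}=d^{3/4}n^{-1/4}$.

Unless stated otherwise, we first draw the data and then $(z,v)\sim\mu$. If an event holds w.o.p. under this joint law, Markov's inequality shows that, w.o.p. over the data, its complement has $\mu$-probability at most $p$. We pass between these two forms without comment.

Two devices recur. First, by Freedman (1975), a martingale with increments bounded by $B$ and predictable variation at most $V$ is $\prec\sqrt V+B$. Second, let $\Phi$ be a volume-preserving bijection or a diffeomorphism of phase space, and put $\Lambda=H\circ\Phi-H-\log\operatorname{Jac}\Phi$. Then
$$
\mathbb E_\mu e^{-\Lambda}=1,\qquad\text{so}\qquad \Lambda\ge-\ell^2\quad\text{w.o.p.} \tag{A.1}
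$$

### A.1 Proofs for the posterior geometry

Put $\hat a_i=a_i/|a_i|$, $b_0=\ell^3s^2$, $r_n=\sqrt n/\ell$, $\mathcal B=\{|z|\le r_n\}$ and
$$
\Sigma(z,t)=\sum_i\mathbb I(|e_i(z)|\le t)\,a_ia_i^\top .
$$

**Lemma 1 (Uniform estimates).** *With overwhelming probability:*

*(a) $cs\le|a_i|\le Cs$, $|a_j^\top\hat a_i|\le\ell/\sqrt n$ for $j\ne i$, and $I/2\preceq\sum_ia_ia_i^\top\preceq2I$.*

*(b) For every Boolean combination $E$ of at most ten half-spaces in $\mathbb R^{d+1}$,*
$$
\tfrac n2\mathbb P((x,\varepsilon)\in E)-Cd\ell\le\#\{i:(x_i,\varepsilon_i)\in E\}\le2n\,\mathbb P((x,\varepsilon)\in E)+Cd\ell .
$$

*(c) $\Sigma(z,t)\preceq C(t+b_0)I$ for all $z$ and $t>0$. Also $\Sigma(z,t)\succeq ctI$ for $z\in\mathcal B$ and $\ell^2s^2\le t\le1/2$.*

*Proof.* Part (a) consists of standard sub-Gaussian bounds. Part (b) is the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1) for a class of dimension $O(d)$.

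For (c), fix a unit vector $u$. By (b) and the bound $f\le f_{\max}$,
$$
\sum_i\mathbb I(|e_i|\le t)\min\{(u^\top x_i)^2,\ell^2\}
=\int_0^\ell2r\,\#\{i:|e_i|\le t,\ |u^\top x_i|>r\}\,dr\le C(nt+d\ell^3).
$$
Again by (b), at most $Cd\ell$ indices have $|u^\top x_i|>\ell$. Bernstein's inequality, a net of the sphere and a union bound give $\|\sum_{i\in S}x_ix_i^\top\|\le C(d+|S|\ell)$ for all index sets $S$, w.o.p. The remaining indices therefore contribute at most $Cd\ell^2$.

For $z\in\mathcal B$, the Paley–Zygmund inequality gives $\mathbb P(|u^\top x|\ge1/2,\ |x^\top z|\le\sqrt n/2)\ge c$. For such $x$, the event $|e(z)|\le t$ has conditional probability at least $2f_{\min}t$. Part (b) now gives the lower bound. ∎

Set $b=\max(h,b_0)$. Since $\nabla^2U_b=\theta\sum_iK_b(e_i)a_ia_i^\top$, Lemma 1 yields
$$
0\preceq\nabla^2U_b\preceq CI\ \text{ on }\mathbb R^d,\qquad \nabla^2U_b\succeq cI\ \text{ on }\mathcal B,\qquad \sup_z|F-F_b|\le\zeta . \tag{A.2}
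$$
Here $\zeta=0$ if $h>0$, because then $b=h$. If $h=0$, we take $\zeta=C\ell^3s\sqrt d\le\sqrt d$. Indeed, at most $Cnb$ terms contribute to $F-F_b$, so its norm is at most $C\sqrt{nb}\,\|\Sigma(z,b)\|^{1/2}\le C\sqrt n\,b$. By convexity,
$$
0\le U(z+u)-U(z)-F(z)^\top u\le C|u|^2+2\zeta|u| . \tag{A.3}
$$

**Lemma 2 (Localization).** *With overwhelming probability, $\int_{\mathcal B^c}(1+|z|^2)\,d\pi\le p$ and $\max_i|a_i^\top z|\le1/8$.*

*Proof.* We have $|\mathbb E[\Psi_b(\varepsilon)\mid x]|\le Cb$. Sub-Gaussian concentration then gives $|F_b(0)|\le C(\sqrt d+\sqrt n\,b)=o(r_n)$ w.o.p. Also $|U-U_b|\le\theta nb=o(r_n^2)$. By (A.2), $U(z)-U(0)\ge cr_n^2$ on the boundary of $\mathcal B$. Convexity extends this to $U(z)-U(0)\ge cr_n|z|$ outside $\mathcal B$. Since $U$ is $C\sqrt n$-Lipschitz, $\int e^{U(0)-U}\ge e^{-Cd\ell}$. The first claim follows from $r_n^2\gg d\ell$.

Let $\pi^{(i)}$ be the posterior without observation $i$, restricted to $\mathcal B$. It is independent of $x_i$. Since $L_h$ is 1-Lipschitz, Jensen's inequality bounds the density of $\pi(\cdot\mid\mathcal B)$ with respect to $\pi^{(i)}$ by $e^{\theta|a_i^\top z|}\int e^{\theta|a_i^\top z'|}\pi^{(i)}(dz')$. Hence
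$$
\mathbb P(z\in\mathcal B,\ |a_i^\top z|>\tfrac18)\le\sup_{z,z'\in\mathcal B}\mathbb E\big[e^{\theta|a_i^\top z|+\theta|a_i^\top z'|}\,\mathbb I(|a_i^\top z|>\tfrac18)\big]\le Ce^{-c\ell^2}.
$$
A union bound finishes the proof. ∎

Let $\mathcal I=\{i:|\varepsilon_i|\le1\}$, so that $|\mathcal I|\ge cn$ w.o.p. Let $\mathcal F$ be generated by the design, $z$, $v$, $\mathcal I$ and the errors outside $\mathcal I$.

**Lemma 3 (Randomness remaining in the responses).** *Condition on $\mathcal F$, and restrict each error in $\mathcal I$ to a subinterval of $[-1,1]$ or to a point. If $\varepsilon_i$ is restricted to an interval $J$, its conditional density on $J$ lies between $c/|J|$ and $C/|J|$ and is $C/|J|$-Lipschitz.*

*Proof.* Given $\mathcal F$, the errors in $\mathcal I$ have density proportional to
$$
\frac{e^{-U(z;\varepsilon)}}{\mathcal Z(\varepsilon)}\prod_{i\in\mathcal I}f(\varepsilon_i\mid x_i),\qquad \mathcal Z(\varepsilon)=\int e^{-U(z';\varepsilon)}\,dz' . \tag{A.4}
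$$
Both $U$ and $\log\mathcal Z$ are $\theta$-Lipschitz in each error. By (A3), the logarithm of (A.4) is $C$-Lipschitz in each coordinate on the cube. This property survives restriction to a box and integration over the other coordinates. Normalizing on $J$ gives the bounds. ∎

The lemma also applies when we adaptively ask whether errors lie in given intervals, or reveal their values. Every resulting history is a restriction of the stated form.

**Lemma 4 (Forces along the covariates).** *Uniformly in $i$ and $|r|\le1$, we have $U(z+r\hat a_i)-U(z)\prec|r|$. In particular, $a_i^\top F(z)\prec s$.*

*Proof.* Put $\Lambda_\pm=U(z\pm\hat a_i)-U(z)$. If $h>0$, then $\Lambda_++\Lambda_-\le C$ by (A.2). If $h=0$, then
$$
\Lambda_++\Lambda_-=\theta\sum_j(|a_j^\top\hat a_i|-|e_j(z)|)_+\le Cs+\frac{\theta\ell}{\sqrt n}\,\#\{j:|e_j(z)|\le\ell/\sqrt n\}.
$$
Reveal the errors one at a time. By Lemmas 2 and 3, each index enters the count with conditional probability at most $C\ell/\sqrt n$. The count is therefore $\prec\sqrt n$.

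In both cases $\Lambda_++\Lambda_-\prec1$, and (A.1) gives $\Lambda_\pm\prec1$. Convexity in $r$ proves the claim. ∎

**Lemma 5 (Poincaré inequality).** *With overwhelming probability, the Poincaré constant of $\pi$ is at most $C$.*

*Proof.* Convolve $L_h$ with a smooth density $k$ supported in $[-n^{-2},n^{-2}]$, and call the resulting potential $V$. Since $|V-U|\le\theta/n$, it suffices to treat $\pi_V\propto e^{-V}$. All integrals below are with respect to $\pi_V$ unless a variable of integration is shown.

Let $\mathcal A$ be the set of $z\in\mathcal B$ satisfying the bound of Lemma 4, so that $\pi_V(\mathcal A^c)\le p$. We claim that every smooth $g$ satisfies
$$
c\int_{\mathcal A}|\nabla g|^2\le\int\big(\|\nabla^2g\|_F^2+\nabla g^\top\nabla^2V\,\nabla g\big). \tag{A.5}
$$
For $h>0$, this follows from Lemma 1(c), which gives $\nabla^2V\succeq cI$ on $\mathcal B$.

For $h=0$, take a line parallel to $a_i$ that meets $\mathcal A\cap\{|e_i|\le b\}$. Its intersection with the slab $\{|e_i|\le b\}$ has length $\prec s$, so $V$ varies by $o(1)$ there. Parametrize the line by $e=e_i$, and let $\phi(e)=a_i^\top\nabla g$. Then $\phi'=-\hat a_i^\top\nabla^2g\,\hat a_i$, and the Cauchy–Schwarz inequality gives
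$$
\frac1b\int_{-b}^b\phi^2\,de\le4\int\phi^2k\,de+8b\int_{-b}^b(\phi')^2\,de .
$$
Integrate over these lines and sum over $i$. By Lemma 1(c) and the identity $\nabla^2V=\theta\sum_ik(e_i)a_ia_i^\top$,
$$
c\int_{\mathcal A}|\nabla g|^2\le\int\nabla g^\top\nabla^2V\,\nabla g+b\int\sum_{i:|e_i|\le b}(\hat a_i^\top\nabla^2g\,\hat a_i)^2 .
$$
The last sum has at most $Cd\ell^3$ terms. The matrices $\hat a_i\hat a_i^\top$ have unit Frobenius norm and pairwise inner products at most $C\ell^2/d$. The relevant Gram matrix thus has norm at most $C\ell^5$, and the sum is at most $C\ell^5\|\nabla^2g\|_F^2$. Since $b\ell^5\to0$, (A.5) follows.

Let $C_P<\infty$ be the Poincaré constant of $\pi_V$. Let $g_t$ be the Langevin semigroup applied to a 1-Lipschitz function $g_0$. Convexity gives $|\nabla g_t|\le1$, and Bochner's identity says that the derivative of $\int|\nabla g_t|^2$ is $-2$ times the right side of (A.5) (Bakry et al., 2014). Hence $\int|\nabla g_t|^2\le e^{-2ct}+p$, and
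$$
(1-e^{-2})\operatorname{Var}g_0\le\operatorname{Var}g_0-\operatorname{Var}g_{C_P}=2\int_0^{C_P}\!\Big(\int|\nabla g_t|^2\Big)dt\le c^{-1}+2pC_P .
$$
For log-concave measures, $C_P$ is at most a universal constant times the largest variance of a 1-Lipschitz function (Milman, 2009). Thus $C_P\le C+CpC_P$, which proves the lemma. ∎

Integration by parts gives $\mathbb E_\pi F^\top F_b=\mathbb E_\pi\operatorname{tr}\nabla^2U_b\le Cd$. With (A.2), this implies $\mathbb E_\pi|F_b|^2\le Cd$. A Poincaré inequality gives exponential concentration of Lipschitz functions. Writing $\xi(z)=\big||F_b(z)|-\mathbb E_\pi|F_b|\big|$, we obtain
$$
\mathbb E_\pi e^{c\xi}\le C,\qquad \mathbb E_\pi|F|^2\le Cd,\qquad |F(z)|\le C\sqrt d\quad\text{w.o.p.} \tag{A.6}
$$

### A.2 Proofs for energy conservation

In this subsection and the next, $\eta$ is the step size of Theorem 1 or Theorem 3. Put $\Delta=\sqrt d\,(1+\zeta)$, so that $\Delta\prec\Gamma^2$. By (A1), $\eta\sqrt d\ge1$, and hence $\zeta\le\eta\Delta$. The powers of $\ell$ hidden in $\prec$ will not depend on $C_0$. For large $C_0$, each quantity shown below to be $\prec(\eta^2\Delta)^{1/2}$ is therefore $o(1)$.

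Define the volume-preserving bijections
$$
\Theta_r(z,v)=\big(z+rv-r^2F(z),\ v-rF(z)\big).
$$
If $y_k=(z_k+z_{k+1})/2$ is the midpoint of a leapfrog step, then $(y_k,w_k)=\Theta_{\eta/2}(z_k,v_k)$.

**Lemma 6 (Near-invariance of partial steps).** *With overwhelming probability over the data, the following hold uniformly in Borel sets $E$.*

*(a) Outside a set of negligible $\mu$-measure, $H\circ\Theta_r\le H+o(1)$ for all $0\le r\le\eta$. Consequently, $\mu(\Theta_r\in E)\le(1+o(1))\mu(E)+p$.*

*(b) $\pi\big(z+\tfrac{\eta^2}2F_b(z)\in E\big)\le(1+o(1))\pi(E)+p$.*

*Proof of part (a).* Write $(y,w)=\Theta_r(z,v)$, so that $z=y-rw$. Put $\delta=F-F_b$. The function $X_r=H(y,w)-H(z,v)$ is absolutely continuous in $r$. For almost every $r$,
$$
X_r'=w^\top(F(y)-F(z))-rF(y)^\top F(z)=\Xi_r(y,w)-v^\top\delta(z),
$$
where
$$
\begin{aligned}
\Xi_r&=\Xi_r^0+w^\top\delta(y)+r(F(z)-F(y))^\top\delta(z),\\
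\Xi_r^0&=w^\top(F_b(y)-F_b(z))-rF(y)^\top F_b(z).
\end{aligned}
$$

We first show that $\Xi_r\prec\eta\Delta$ when $(y,w)$ has law $\mu$. Since $w$ is then Gaussian and independent of $y$, the two terms involving $\delta$ are $\prec\zeta+\eta\sqrt d\,\zeta\le2\eta\Delta$. To bound $\Xi_r^0$, take $\lambda=\pm(\eta\sqrt d)^{-1}$ and set
$$
y'=y-\lambda rF_b(z),\qquad w'=w-\lambda F_b(z)+\lambda F_b(y').
$$
This map is a shear that fixes $y-rw$, followed by a shear that fixes the position. It therefore preserves volume. Since $|y'-y|\prec1$, (A.2) and (A.3) give
$$
H(y',w')-H(y,w)-\lambda\Xi_r^0-\lambda w^\top(F_b(y')-F_b(y))\prec1+\zeta .
$$
The point $y''=y-\lambda rF_b(y)$ is independent of $w$, and satisfies $|y''-y|\prec1$ and $|y'-y''|\prec\eta$. Hence
$$
\lambda w^\top(F_b(y')-F_b(y))\prec|\lambda|(\eta\sqrt d+1)\le2 .
$$
Applying (A.1) for both signs of $\lambda$ yields $\Xi_r^0\prec(1+\zeta)/|\lambda|=\eta\Delta$.

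Now return to $(z,v)\sim\mu$, under which $v^\top\delta(z)\prec\zeta$. On the event $\{X_r\le1\}$, the law of $\Theta_r(z,v)$ is dominated by $3\mu$. Also, $\mathbb E_\mu\Xi_r^2$ is polynomially bounded. For a suitable $C$, the integral
$$
\int_0^\eta|\Xi_r|\,\mathbb I(|\Xi_r|>\ell^C\eta\Delta,\ X_r\le1)\,dr
$$
therefore has negligible expectation. It follows that, w.o.p., $X_r\le\ell^{C}\eta^2\Delta=o(1)$ up to the first time that $X_r$ reaches $1$. By continuity, it never reaches $1$. The bound on measures follows from volume preservation.

*Proof of part (b).* For $|\lambda|\le d^{-1/2}$, the map $z\mapsto z+\lambda F_b(z)$ is a diffeomorphism. The function
$$
\Lambda(\lambda)=U(z+\lambda F_b(z))-U(z)-\log\det(I+\lambda\nabla^2U_b(z))
$$
is convex and vanishes at zero. By (A.2), (A.3) and (A.6), $\Lambda(d^{-1/2})+\Lambda(-d^{-1/2})\prec1+\zeta$. Then (A.1) gives $\Lambda(d^{-1/2})\prec1+\zeta$. Convexity yields $\Lambda(\eta^2/2)\le\ell^C\eta^2\Delta=o(1)$ w.o.p., and a change of variables finishes the proof. ∎

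**Lemma 7 (Energy error).** *Let $m_*=\lceil\ell/\eta\rceil$. For $(z_0,v_0)\sim\mu$, w.o.p. $\max_{|k|\le m_*}|H_k-H_0|=o(1)$.*

*Proof.* By time reversal, it suffices to consider $k\ge0$. Direct expansion of (1) gives
$$
H_k-H_0=\sum_{l<k}\mathcal E_l+\frac{\eta^2}8\big(|F(z_k)|^2-|F(z_0)|^2\big), \tag{A.7}
$$
where
$$
\mathcal E_l=U(z_{l+1})-U(z_l)-\tfrac12(F(z_l)+F(z_{l+1}))^\top(z_{l+1}-z_l).
$$
We construct a data-dependent set of states $\mathcal G$, with $\mu(\mathcal G^c)\le p$, such that for $k\le m_*$,
$$
(z_l,v_l)\in\mathcal G\ \text{ for all }l<k\quad\Longrightarrow\quad\Big|\sum_{l<k}\mathcal E_l\Big|=o(1). \tag{A.8}
$$
We always require that states in $\mathcal G$ satisfy, for every $i$,
$$
|v|\le2\sqrt d,\quad\xi(z)\le\ell^2,\quad|a_i^\top z|\le\tfrac18,\quad|a_i^\top v|\le Bs,\quad|a_i^\top F(z)|\le Bs .
$$
Here $B$ is a power of $\ell$. These bounds hold w.o.p. by Lemmas 2 and 4 and (A.6).

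*Step 1: The unsmoothed loss.* Put $u_{ik}=a_i^\top z_k$. Then $\mathcal E_k=\sum_i\mathcal E_{ik}$, where
$$
\mathcal E_{ik}=-\theta\operatorname{sign}(u_{i,k+1}-u_{ik})\Big(\varepsilon_i-\frac{u_{ik}+u_{i,k+1}}2\Big)\,\mathbb I(e_i\text{ changes sign at step }k).
$$
Give the pair $(i,k)$ class $1$ if $|a_i^\top w_k|\le2\eta Bs$. Give it class $j\in\{2,4,8,\dots\}$ if $j\eta Bs<|a_i^\top w_k|\le2j\eta Bs$. At states in $\mathcal G$, only classes $j\le2/\eta$ occur.

For $t\le j$, let $M_{j,t}(z_0,v_0)$ be the sum of $\mathcal E_{ik}$ over the pairs of class $j$ such that $k<t$ and the sequence $u_{i0},\dots,u_{i,k+1}$ is monotone and contained in $[-1/2,1/2]$.

To bound $M_{j,t}$, start from $\mathcal F$ and the signs of the residuals at $z_0$. Process the pairs in order of $k$, then $i$. At each pair, reveal whether the sign changes, and reveal $\varepsilon_i$ if it does. The point $z_{k+1}$ is determined by the signs up to time $k$, so it is known in advance whether a pair enters the sum.

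Consider a pair that enters. By monotonicity, either its contribution is already known to vanish, or $\varepsilon_i$ is known only to lie between $u_{ik}$ and the endpoint of $[-1,1]$ in the direction of motion. That interval has length at least $1/2$. The step has length at most $r=2j\eta^2Bs$. By Lemma 3, the conditional density of $\varepsilon_i$ along the step is bounded and Lipschitz. Since $\mathcal E_{ik}$ is odd about the midpoint of the step, its conditional mean and second moment are both $O(r^3)$. There are at most $nj$ pairs, so Freedman's inequality gives
$$
M_{j,t}\prec njr^3+\sqrt{njr^3}+r\prec(j\eta)^4\eta^2ds+(j\eta)^2\eta\sqrt{ds}+(j\eta)\eta s\prec(j\eta)\,\eta\sqrt{ds}.
$$
Include these bounds, for all $j$ and $t$, in the definition of $\mathcal G$.

Now suppose that the states before time $k$ lie in $\mathcal G$. For each class $j$, cut $[0,k)$ into consecutive windows of length $j$, the last possibly shorter. In one step, $a_i^\top w$ changes by at most $\eta Bs$. A pair of class $j\ge2$ has therefore moved in the same direction since the start of its window. For $j=1$, monotonicity is automatic. The total contribution of class $j$ in a window is thus $M_{j,t}$ evaluated at the first state of that window.

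There are at most $C\ell/(j\eta)$ windows per class and $C\ell$ classes. Hence $|\sum_{l<k}\mathcal E_l|\le\ell^C\eta\sqrt{ds}=o(1)$, which proves (A.8).

*Step 2: The smoothed loss.* Integration by parts gives
$$
\mathcal E_0=\theta\sum_iQ(e_i(y_0),r_i),\qquad r_i=\tfrac\eta2a_i^\top w_0,\qquad Q(e,r)=\int_{-r}^ruK_h(e+u)\,du .
$$
By Lemma 6(a), we may prove a w.o.p. bound assuming $(y_0,w_0)\sim\mu$. Clip each $r_i$ to $[-\bar r,\bar r]$, where $\bar r=\ell\eta s$. This changes nothing w.o.p. Subtracting $K_h(e)$ inside the integral and using (A4), we obtain
$$
\sup_e|Q(e,r)|\le C|r|^3h^{-2},\qquad\int Q(e,r)^2\,de\le Cr^6h^{-3}.
$$
By Lemma 2, only indices in $\mathcal I$ contribute. Reveal their errors in order, and let $Q_i(r)$ be the conditional mean of $Q(e_i,r)$. Lemma 3 and Freedman's inequality give
$$
\sum_i\{Q(e_i,r_i)-Q_i(r_i)\}\prec\sqrt n\,\bar r^3h^{-3/2}+\bar r^3h^{-2}\prec\eta^3\sqrt d ,
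$$
because $h^{3/2}\ge s^2$ and $nh\ge1$.

The functions $Q_i$ are odd and do not depend on $w_0$. Since $\partial_rQ=r\{K_h(e+r)-K_h(e-r)\}$ and the conditional densities are Lipschitz, $|Q_i'|\le C\bar r^2$ on $[-\bar r,\bar r]$. Thus $\sum_iQ_i(r_i)$ is an odd function of $w_0$ with Lipschitz constant at most $C\eta\bar r^2\sqrt n\prec\eta^3\sqrt d$. Gaussian concentration yields $\mathcal E_0\prec\eta^3\sqrt d$. Include this bound in $\mathcal G$. Summing over at most $m_*$ steps proves (A.8).

*Step 3: Propagation.* Suppose that $k\le m_*$ is the first time at which the state lies outside $\mathcal G$, and that $k\ge1$. By (A.2) and the bounds at time $k-1$, we still have $|F(z_k)|\le C\sqrt d$. Then (A.7) and (A.8) imply
$$
|H_k-H_0|\le o(1)+C\eta^2\sqrt d\,\{\xi(z_k)+\ell^2+2\zeta\}\le o(1)\{1+\xi(z_k)\}. \tag{A.9}
$$
By volume preservation, the probability of a first exit at time $k$ is at most
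$$
\mathbb E_\mu\big[\mathbb I_{\mathcal G^c}\,e^{o(1)(1+\xi)}\big]\le C\mu(\mathcal G^c)^{1/2},
$$
where we used (A.6). A union bound shows that, w.o.p., there is no exit. In that case (A.9) holds for every $k\le m_*$, with $\xi(z_k)\le\ell^2$, and its middle expression is $o(1)$. ∎

### A.3 Proofs for the mixing bounds

We use two classical facts.

- **Santaló inequality.** If $\psi$ is even and convex, with Legendre transform $\psi^*$, then $\int e^{-\psi}\int e^{-\psi^*}\le(2\pi)^d$ whenever both integrals are positive. This form is due to Ball; see Artstein-Avidan et al. (2004), and Fathi (2018) for its relation to transport.
- **Change of variables** (McCann, 1997). If $\nabla\varphi$ is the Brenier map from a density $\nu$ to a density $\pi$, then $\nu=\pi(\nabla\varphi)\det\nabla^2\varphi$ holds $\nu$-almost everywhere. For convex $\psi$ and $g\ge0$, $\int g(\nabla\psi)\det\nabla^2\psi\le\int g$. Hessians are taken in the sense of Alexandrov.

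**Lemma 8 (A one-step entropy inequality).** *Let $(Z,Z')$ have a joint density and equal marginals $\nu$, with $d\nu/d\pi$ bounded. Put $\bar Z=(Z+Z')/2$ and $W=(Z'-Z)/\eta$, and suppose that $\mathcal K=\mathbb E\,\mathrm{KL}(\operatorname{law}(W\mid\bar Z)\,\|\,\gamma)$ is finite. Let $\nabla\varphi$ be the Brenier map from $\nu$ to $\pi$, and let $G(z)=z-\nabla\varphi(z)$. Then*
$$
\mathrm{KL}(\nu\|\pi)\le2\mathcal K+\mathbb E\big[F(Z)^\top G(Z)\big]-\eta^{-1}\mathbb E\big[W^\top(G(Z')-G(Z))\big].
$$

*Proof.* Given $\bar Z=y$, let $\varrho$ be the density of $W$, and define
$$
\psi(w)=2\eta^{-2}\{\varphi(y+\eta w/2)+\varphi(y-\eta w/2)\}.
$$
This function is even and convex. Almost surely,
$$
\nabla\psi(W)=\eta^{-1}\{\nabla\varphi(Z')-\nabla\varphi(Z)\},\qquad\nabla^2\psi(W)=\tfrac12\{\nabla^2\varphi(Z')+\nabla^2\varphi(Z)\}.
$$
Conditionally on $\bar Z$, Jensen's inequality and the change-of-variables bound give
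$$
\begin{aligned}
\mathbb E[\psi(W)+\log\varrho(W)]&\ge-\log\int e^{-\psi},\\
\mathbb E[\psi^*(\nabla\psi(W))-\log\det\nabla^2\psi(W)+\log\varrho(W)]&\ge-\log\int e^{-\psi^*}.
\end{aligned}
$$
The variables $\psi(W)$ and $\psi^*(\nabla\psi(W))$ are conditionally integrable, since each is bounded below and their sum is $W^\top\nabla\psi(W)$. Add the two inequalities, apply the Santaló inequality, and average over $\bar Z$. Using $2\mathcal K=2\mathbb E\log\varrho(W)+\mathbb E|W|^2+d\log2\pi$, we get
$$
\mathbb E|W|^2-\mathbb E\,W^\top\nabla\psi(W)\le2\mathcal K-\mathbb E\log\det\nabla^2\psi(W).
$$
The left side equals $\eta^{-1}\mathbb E[W^\top(G(Z')-G(Z))]$. By concavity of $\log\det$ and convexity of $U$,
$$
\begin{aligned}
\mathbb E\log\det\nabla^2\psi(W)&\ge\mathbb E\log\det\nabla^2\varphi(Z)\\
&=\mathrm{KL}(\nu\|\pi)+\mathbb E[U(\nabla\varphi(Z))-U(Z)]\\
&\ge\mathrm{KL}(\nu\|\pi)-\mathbb E[F(Z)^\top G(Z)] .
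\end{aligned}
$$
Combining the last two displays proves the lemma. ∎

*Proof of Theorems 1 and 3.* Fix data for which the preceding lemmas hold. Let $n^{-3A}\le\pi(S)\le1/2$, and put $\alpha_k=\mu(\mathbb I_S(z_0)\ne\mathbb I_S(z_k))$. The main step is to prove that
$$
\max_{1\le k\le m_*}\alpha_k\ge c\,\pi(S). \tag{A.10}
$$
Suppose instead that this maximum is $o(\pi(S))$ along some sequence of data sets and sets $S$. Write $t=\log(1/\pi(S))$, so that $\log2\le t\le3A\ell$.

*Step 1: An averaged pair.* By Lemmas 6 and 7, there is a set $\Omega$ of initial states, with $\mu(\Omega^c)\le p$, on which $H_k$ and $H(y_k,w_k)$ are at most $H_0+o(1)$ for all $|k|\le m_*$. We may take $\Omega$ to be invariant under $v_0\mapsto-v_0$. Let $\mathbb P_S$ be $\mu$ conditioned on $\Omega\cap\{z_0\in S\}$. Under $\mathbb P_S$, every $(z_k,v_k)$ and $(y_k,w_k)$ has density at most $e^{t+o(1)}$ with respect to $\mu$.

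Choose an independent index $k$ with probabilities $\omega_k\propto(m_*-|k+\frac12|)_+^2$, and let $(Z,Z')=(z_k,z_{k+1})$. By time reversal, $z_k$ and $z_{-k}$ have the same law. Hence $Z$ and $Z'$ share the law $\nu=\sum_k\bar\omega_k\operatorname{law}(z_k)$, where $\bar\omega_k=(\omega_k+\omega_{k-1})/2$. Our hypothesis gives $\nu(S)=1-o(1)$. By data processing,
$$
\mathrm{KL}(\nu\|\pi)\ge(1-o(1))\,t. \tag{A.11}
$$

*Step 2: The velocity term is $o(t)$.* Let $r=\sqrt3\,\eta/2$ and $\tilde y=y+\frac{\eta^2}2F_b(y)$. Define the kernel
$$
P(y,\cdot)=\mathcal N(\tilde y-r^2F(\tilde y),\,r^2I).
$$
The two parts of Lemma 6 give $\pi P(S)\le(1+o(1))\pi(S)$.

Compare $P(y_0,\cdot)$ with $P'=\mathcal N(y_0-\frac{\eta^2}4F(z_0),r^2I)$. Averaging $P'$ over $v_0$ gives $\mathcal N(z_0-\frac{\eta^2}2F(z_0),\eta^2I)$, which is the law of $z_1$ given $z_0$. On $\mathcal G$, the means of $P(y_0,\cdot)$ and $P'$ differ by at most $C\eta^2(\eta\sqrt d+\zeta)$. Their total variation distance is therefore at most $C\eta^2\Delta$.

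Choose $\vartheta\to0$ so slowly that this distance is at most $\vartheta/2$ and $\alpha_1=o(\vartheta\pi(S))$. Let $\bar S=\{y:P(y,S)\ge1-\vartheta\}$. Markov's inequality gives
$$
\pi(\bar S)\le(1+o(1))\pi(S),\qquad\mu(z_0\in S,\ y_0\notin\bar S)\le2\alpha_1/\vartheta+p=o(\pi(S)).
$$
Together with $\nu(S)=1-o(1)$ and the density bound of Step 1, this shows that $\mathbb P_S(\bar Z\in\bar S)=1-o(1)$. Hence $\mathrm{KL}(\operatorname{law}(\bar Z)\|\pi)\ge(1-o(1))t$. By the chain rule and the same density bound,
$$
\mathcal K=\mathrm{KL}(\operatorname{law}(\bar Z,W)\|\mu)-\mathrm{KL}(\operatorname{law}(\bar Z)\|\pi)=o(t).
$$

*Step 3: The transport terms are $o(t)$.* We first show that $W_2(\nu,\pi)\le Ct$. Take bounded functions with $g_1(z)\le g_2(z')+|z-z'|^2$. For $u\in(0,1)$, let $q_u$ be the $u$-quantile of $g_2$ under $\pi$, and let $D_u$ be the distance to the set $\{g_2\le q_u\}$. Then $g_1\le q_u+D_u^2$.

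The 1-Lipschitz function $D_u$ vanishes on a set of measure at least $u$. Exponential concentration and the bound $d\nu/d\pi\le e^{t+1}$ give $\int D_u^2\,d\nu\le C(t+\log(2/u))^2$. Integrating over $u$ yields $\int g_1\,d\nu-\int g_2\,d\pi\le Ct^2$. Kantorovich duality proves the claim.

Write $G_k=G(z_k)$. By (1),
$$
w_k^\top(G_{k+1}-G_k)=v_{k+1}^\top G_{k+1}-v_k^\top G_k+\tfrac\eta2\{F(z_k)^\top G_k+F(z_{k+1})^\top G_{k+1}\}.
$$
After summation by parts, the last two terms in Lemma 8 add up to
$$
\eta^{-1}\sum_k(\omega_k-\omega_{k-1})\,\mathbb E_S[v_k^\top G_k]. \tag{A.12}
$$
Under $\mu$, the component of $v$ in the direction of $G(z)$ is standard normal. Under a law with density at most $e^{t+1}$, its second moment is at most $Ct$. Also, $|\omega_k-\omega_{k-1}|\le Cm_*^{-3/2}\bar\omega_k^{1/2}$ and $\sum_k\bar\omega_k\mathbb E_S|G_k|^2=W_2^2(\nu,\pi)$. Two applications of the Cauchy–Schwarz inequality bound (A.12) by
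$$
\frac{C\sqrt t\,W_2(\nu,\pi)}{\eta m_*}\le\frac{Ct^{3/2}}\ell=o(t).
$$
Lemma 8 now gives $\mathrm{KL}(\nu\|\pi)=o(t)$. This contradicts (A.11) and proves (A.10).

*Step 4: Conductance.* For $|j|\le m_*$, Lemma 7 shows that each of $\mu(E)$ and $\mu((z_j,v_j)\in E)$ is at most twice the other plus $p$. Therefore $\alpha_k\le2(\alpha_j+\alpha_{j+k})+p$. Averaging over $1\le j\le m/2$ gives $\alpha_k\le C\bar\alpha+p$ for $k\le m/2$, where $\bar\alpha=m^{-1}\sum_{j\le m}\alpha_j$.

Any $k\le m_*$ is a sum of at most $C\ell$ such lengths, so $\alpha_k\le C\ell\bar\alpha+p$. By (A.10), $\bar\alpha\ge c\pi(S)/\ell$. The acceptance probability is $1-o(1)$ w.o.p., and the chain is reversible. Its stationary flow out of $S$ is thus at least $c\pi(S)/\ell$.

For a lazy reversible chain whose flow is at least $\phi\,\pi(S)$ whenever $\sigma\le\pi(S)\le1/2$, the total variation distance after $N$ iterations from an $M$-warm start is at most $M\sigma+M(1-\phi^2/2)^N$ (Lovász & Simonovits, 1993). Take $M=n^A$, $\sigma=n^{-3A}$, $\phi=c/\ell$ and $N=\lceil C\ell^3\rceil$. ∎

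### A.4 Proofs for the lower bounds

Let $h=0$. Fix $q$, and start a gradient-driven proposal from $(z_0,v_0)\sim\mu$. Let $\mathcal H$ be generated by $\mathcal F$ and the signs of all residuals at $z_0,\dots,z_q$. The trajectory and $v_q$ are $\mathcal H$-measurable.

For $i\in\mathcal I$, the history $\mathcal H$ restricts $\varepsilon_i$ to one component $J_i$ of $[-1,1]\setminus\{a_i^\top z_0,\dots,a_i^\top z_q\}$. Call $i$ *crossed* if $e_i(z_0)$ and $e_i(z_q)$ have different signs.

**Lemma 9 (Anti-concentration of the energy error).** *Let $N\ge1$ and $g>0$ be $\mathcal H$-measurable. On the event that at least $N$ crossed indices in $\mathcal I$ have $|J_i|\ge g$,*
$$
\mathbb P(|H_q-H_0|\le\ell^2\mid\mathcal H)\le\frac{C\ell^2}{g\sqrt N}+e^{-cN}.
$$

*Proof.* Select $N$ such indices using $\mathcal H$. Given the data, mark each selected index independently with probability $f_{\min}/f(\varepsilon_i\mid x_i)$. Let $D$ be the sum of $\operatorname{dist}(\varepsilon_i,\partial J_i)$ over the marked indices. By Lemma 3, each selected index contributes at least $g/4$ with probability at least $c$, conditionally on the earlier ones. Hence $D\ge D_0:=cgN$, except with probability $e^{-cN}$.

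Condition on $\mathcal H$, the marks and the unmarked errors. Marking cancels the factors $f(\varepsilon_i\mid x_i)$ in (A.4). The marked errors therefore have density $\varrho\propto e^{-U(z_0;\varepsilon)}/\mathcal Z(\varepsilon)$ on the box $\prod J_i$. On this box $U(z_0;\varepsilon)$ is affine. By Prékopa's theorem, $\mathcal Z$ is log-concave. Thus $\varrho$ is log-convex. Moreover,
$$
X:=H_q-H_0=\text{const}+\theta\sum_{i\text{ marked}}\sigma_i\varepsilon_i
$$
for fixed signs $\sigma_i\in\{-1,1\}$.

For $|\lambda|\le\lambda_0=1/(2\sqrt N)$, define a bijection of the box by
$$
\Phi_\lambda(\varepsilon)_i=\varepsilon_i+\lambda\sigma_i\operatorname{dist}(\varepsilon_i,\partial J_i).
$$
The product of the Jacobians of $\Phi_\lambda$ and $\Phi_{-\lambda}$ is at least $(1-\lambda^2)^N\ge3/4$. Log-convexity gives $\varrho(\Phi_\lambda\varepsilon)\varrho(\Phi_{-\lambda}\varepsilon)\ge\varrho(\varepsilon)^2$. By the arithmetic–geometric mean inequality, every event $E$ satisfies
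$$
\mathbb P(E)\le\mathbb P(\Phi_\lambda E)+\mathbb P(\Phi_{-\lambda}E).
$$

Take $E=\{|X|\le\ell^2,\ D\ge D_0\}$. For fixed $\varepsilon$, the function $\lambda\mapsto X(\Phi_\lambda^{-1}\varepsilon)$ is decreasing. Its derivative has magnitude at least $\theta D_0/2$ at almost every $\lambda$ with $\Phi_\lambda^{-1}\varepsilon\in E$. The set of such $\lambda$ therefore has length at most $4\ell^2/(\theta D_0)$. Integrating the preceding display over $0<\lambda<\lambda_0$ gives $\lambda_0\mathbb P(E)\le4\ell^2/(\theta D_0)$, as required. ∎

*Proof of Theorem 2.* Put $R=|z_q-z_0|/\sqrt d$ and
$$
\mathcal J_q=\mathbb E_\mu\big[\min(1,e^{H_0-H_q})\min(R^2,1)\big].
$$
This quantity depends on the data, and we first bound its expectation. By (A.1), proposals with $|H_q-H_0|>\ell^2$ make a negligible contribution.

*Step 1: Short leapfrog trajectories.* Let $T=q\eta\le T_0$ and $F_*=\max_{k\le q}|F(z_k)|$. From (1), $|z_k-z_0|\le T|v_0|+T^2F_*$. From (A.2) and (A.6), w.o.p. $F_*\le C\sqrt d+C\max_k|z_k-z_0|$. For small $T_0$, these bounds imply $F_*\le C\sqrt d$ and $R\le CT$.

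If $nsT<\ell^2$, then $R^2\prec1/(nd)$, and (A.13) below is immediate. Otherwise, consider
$$
I_0=\{i\in\mathcal I:\ a_i^\top v_0\ge s,\ \ 0<e_i(z_0)<sT/2\}.
$$
At least $cn$ indices in $\mathcal I$ satisfy $a_i^\top v_0\ge s$, w.o.p. To see this, take a Lipschitz function $\chi$ between the indicators of $[2,\infty)$ and $[1,\infty)$. As a function of $v_0$, the sum $\sum_{i\in\mathcal I}\chi(a_i^\top v_0/s)$ has mean at least $cn$ and Lipschitz constant at most $Cn/\sqrt d$, so Gaussian concentration applies. Lemmas 2 and 3 then give $|I_0|\ge cnsT$ w.o.p.

By Minkowski's inequality and Lemma 1(c),
$$
\sum_{i\in I_0}\Big(\eta\sum_{k<q}|a_i^\top F(z_k)|\Big)^2\le T^2F_*^2\,\|\Sigma(z_0,sT)\|\le CT^2d\,(sT+b_0).
$$
The expression in parentheses on the left therefore exceeds $s/2$ for at most $C(T^2+Tb_0/s)\,nsT$ indices. For small $T_0$, this is at most half of $I_0$.

Every other index in $I_0$ has $a_i^\top w_k\ge s/2$ for all $k<q$. It is crossed and has $|J_i|\ge\eta s/2$. Lemma 9 gives
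$$
\mathbb E\mathcal J_q\le\frac{C\ell^2T^2}{\eta s\sqrt{nsT}}+p\le\frac{\ell^Cq}{\sqrt{ds}} . \tag{A.13}
$$

*Step 2: General proposals.* By stationarity and Lemma 2, accepted moves with an endpoint outside $\mathcal B$ have negligible probability. If $R<\ell^2qs$, then $\min(R^2,1)\le\ell^2qs$. It remains to consider $z_0,z_q\in\mathcal B$ with $R\ge\ell^2qs$.

For fixed endpoints in $\mathcal B$, an independent observation has $|\varepsilon|\le1/2$ and is crossed with probability at least $csR$. This follows from (A3) and the Paley–Zygmund inequality, as in Lemma 1. Since $nsR\ge\ell^2qd$, Lemma 1(b) provides at least $cnsR$ such observations in the sample, simultaneously for all these endpoints.

Let $g=c'sR/q$, with $c'$ small. By Lemma 1(b), at most $C(q+1)(ng+d\ell)$ indices satisfy $\min_k|e_i(z_k)|\le g$. This is at most half of the observations just found. The others have $|J_i|\ge g$. By Lemma 9,
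$$
\mathbb P(|H_q-H_0|\le\ell^2\mid\mathcal H)\le\frac{C\ell^2q}{\sqrt{ds}\,R^{3/2}}+p .
$$
Since $\min(R^2,1)\le R^{3/2}$, we conclude that
$$
\mathbb E\mathcal J_q\le\ell^Cq\,\big\{(ds)^{-1/2}+s\big\}. \tag{A.14}
$$

*Step 3: From jumps to mixing.* Let $\mathcal J$ be the average of $\mathcal J_q$ over the law of $q$. Put $\Gamma'=\sqrt{ds}$ in case (i) and $\Gamma'=\min(\sqrt{ds},1/s)$ in case (ii). By (A.13), (A.14) and Markov's inequality, $\mathcal J\le\ell^C\,\mathbb Eq/\Gamma'$ with probability tending to one.

Let $\phi_j(z)$ be the $j$th coordinate of $z$ minus its posterior median, clipped to $[-1,1]$. Let $(Z_N)$ be the stationary chain. Then $\sum_j\mathbb E(\phi_j(Z_1)-\phi_j(Z_0))^2\le4d\mathcal J$. Together with (A.6), this shows that some $j$ satisfies both
$$
\mathbb E(\phi_j(Z_1)-\phi_j(Z_0))^2\le12\mathcal J\qquad\text{and}\qquad\mathbb E_\pi(\partial_jU)^2\le C .
$$
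The marginal density of this coordinate is at most $\mathbb E_\pi|\partial_jU|\le C$. Reversibility and the inequality $1-x^N\le N(1-x)$ on $[-1,1]$ give $\mathbb E(\phi_j(Z_N)-\phi_j(Z_0))^2\le12N\mathcal J$.

Start the chain from the 2-warm law $\pi(\cdot\mid\phi_j>0)$. For $0<r<1$, the probability that $\phi_j\le0$ at time $N$ is at most $Cr+24N\mathcal J/r^2$. For a small constant $r$, this is less than $1/4$ whenever $N\le c/\mathcal J$. The stationary probability of the same event is $1/2$. Reaching distance $1/4$ therefore costs at least $c\,\mathbb Eq/\mathcal J\ge\ell^{-C}\Gamma'$. Laziness halves both $\mathcal J$ and the cost per iteration, so it leaves the bound unchanged. ∎

### A.5 Proof for the comparison of posteriors

*Proof of Proposition 1.* By Lemma 2, conditioning $\pi_0$ and $\pi_h$ on $\mathcal B$ changes each by a negligible amount in $W_2$. By (A.2), $\pi_h(\cdot\mid\mathcal B)$ is $c$-strongly log-concave. Its Talagrand and logarithmic Sobolev inequalities (Bakry et al., 2014) give
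$$
W_2^2(\pi_0,\pi_h)\le C\,\mathbb E_{\pi_0}|F_0-F_h|^2+p .
$$
Here $F_0-F_h=\theta\sum_i\chi(e_i)a_i$, where $\chi=\Psi_h-\Psi_0$ is bounded, odd away from zero, and supported in $[-h,h]$.

Work under the joint law of the data and $z\sim\pi_0$, on the $\mathcal F$-measurable event where Lemma 1(a) holds and $\max_i|a_i^\top z|\le1/8$. Reveal the errors in order. By Lemma 3, $\chi(e_i)$ has conditional mean $O(h^2)$ and conditional second moment $O(h)$. The predictable part of the sum has squared norm at most $Cnh^4$. Its martingale part has expected squared norm at most $Ch\sum_i|a_i|^2\le Cdh$. The complementary event contributes negligibly, since $|F_0-F_h|\le C\sqrt n$ under Lemma 1(a). Thus $W_2^2(\pi_0,\pi_h)=O_P(dh+nh^4)$.

Finally, integration by parts gives $\mathbb E_{\pi_0}[(z-\mathbb E_{\pi_0}z)^\top F_0(z)]=d$. By the Cauchy–Schwarz inequality and (A.6), $\operatorname{tr}\operatorname{Cov}(\pi_0)\ge cd$. Dividing proves the proposition. ∎
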